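\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\LW}{{}^{\mathrm C}\mathrm D_{-\infty}^{\alpha}}
\newcommand{\Hill}{\mathbf H_\infty^{(\alpha)}(\lambda)}
\newcommand{\pVec}{\mathbf p_\infty}
\newcommand{\re}{\operatorname{Re}}

\title{A Short Derivation of the Hill Problem for\\
Time-Periodic Fractional-Order Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear time-periodic fractional-order differential
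equations (LTP-FODEs) with a Liouville--Weyl derivative of order
$\alpha\in(0,1)$. Haacker et al.\ showed, under regularity assumptions, that a
Floquet solution $e^{\lambda t}p(t)$ with $\re\lambda\ge0$ gives rise to a null
vector of a fractional Hill matrix. Their derivation differentiates a Fourier
series term by term, multiplies two series and compares coefficients. We
replace these operations by an average of the equation over one period. With
the derivative in its classical Marchaud form, this average is an absolutely
convergent double integral, and evaluating it produces a row of the Hill
matrix. The proof assumes only an integrable system matrix and a Lipschitz
periodic factor $p$, which covers the original hypotheses, and it also gives
the converse for such $p$. If the rows are summed symmetrically, absolute
continuity of $p$ suffices.

\medskip
\noindent\textbf{Keywords:} Hill problem, Floquet solution, Liouville--Weyl
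derivative, Marchaud derivative, time-periodic systems.
\end{abstract}

\noindent Notation:
\begin{itemize}[label=$\cdot$,itemsep=0pt]
\item $\alpha\in(0,1)$ is the order, $T>0$ the period, and $\omega=2\pi/T$.
\item $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $I$
is the identity matrix.
\item $z^\alpha$ is the principal power, with $0^\alpha=0$.
\item $f_k=\frac1T\int_a^{a+T}e^{-ik\omega t}f(t)\dd t$ is the $k$-th Fourier
coefficient of a $T$-periodic function $f$ that is integrable over a period. It
does not depend on $a$.
\end{itemize}

\section{Introduction}

We give a short proof of the theorem of Haacker, Leine, Chaudhary, Diethelm,
Schmidt and Hashemishahraki \cite[Theorem~4]{Haacker} that connects Floquet
solutions of LTP-FODEs with a nonlinear eigenvalue problem. The proof rests on
one observation: under a suitably weighted average over a period, delaying a
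Floquet function amounts to multiplying it by a scalar.

Autonomous Caputo systems with a finite lower bound have no nonconstant periodic
solutions \cite{Tavazoei}. For this reason, the work \cite{Haacker} moves the
lower bound to $-\infty$. Small perturbations of a periodic motion then obey a
linear equation $\LW y=J(t)y$ with periodic $J$, and one looks for solutions
$y(t)=e^{\lambda t}p(t)$ with periodic $p$. The main theorem of \cite{Haacker}
states that, for $\re\lambda\ge0$, the Fourier coefficients of $p$ form a null
vector of an infinite matrix depending on $\lambda$. It assumes that
\begin{itemize}[itemsep=0pt,leftmargin=3.5em]
\item[(A1)] the Fourier series of $J$ converges almost everywhere;
\item[(A2)] the Fourier series of $p$ converges absolutely, and
$p\in C^1[0,T]$ with integrable derivative.
\end{itemize}

The proof in \cite{Haacker}, which is the only one known to us, has three steps.
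It exchanges the fractional derivative with the Fourier series of $p$, it
multiplies and reorders the series of $J$ and $p$, and it concludes from the
vanishing of a trigonometric series that all coefficients vanish. The first two
steps are justified there by a reference to (A1) and (A2). They are more
delicate than they appear. For $\re\lambda=0$, the integral defining the
derivative is in general only conditionally convergent. Moreover, (A1) and (A2)
do not force either the differentiated series or the double series to converge
absolutely (Example~\ref{ex}).

Hill-type methods for other systems with memory were developed earlier. The work
\cite{Belbas} treats integro-differential equations by infinite determinants,
and \cite{Traversa} applies harmonic balance to integrable memory kernels, a
class that excludes the kernel $s^{-\alpha}$. The recent study \cite{Yu} of
periodic Weyl equations obtains the action of the derivative mode by mode, using
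Abel regularization.

The tools used below are classical. The representation of a fractional
derivative by differences goes back to Weyl \cite{Weyl} and Marchaud
\cite{Marchaud}; see \cite[\S5.4]{Samko} and the historical account
\cite{Ferrari}. It is a standard way of finding the Fourier symbol of the
derivative. The periodic case, which is our case $\lambda=0$, is treated in
\cite[\S19]{Samko}, and the symbol $(\lambda+i\xi)^\alpha$ with $\lambda>0$
is familiar from tempered fractional calculus on the line \cite{Sabzikar}. We
claim no novelty for this device.

Our contribution is to derive the Hill problem from it, so that the three steps
above are no longer needed. A single estimate justifies both an integration by
parts and an application of Fubini's theorem, throughout the closed half-plane
$\re\lambda\ge0$. The only series that remains is the uniformly convergent
Fourier series of $p$, and it is never differentiated. Assumption (A1) is not
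used, and no result of \cite{Haacker} enters the proof.

Section~\ref{sec:prelim} fixes the definitions and evaluates one scalar
integral. Section~\ref{sec:hill} states and proves the theorem, and then
discusses its assumptions. Section~\ref{sec:concl} concludes.
Appendix~\ref{app} contains the extension to absolutely continuous $p$, which
is not needed for the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fractional Calculus}

For a locally absolutely continuous function $y:\R\to\C^n$, the Liouville--Weyl
derivative of Caputo type is
\begin{equation}\label{eq:def}
\LW y(t)=\frac1{\Gamma(1-\alpha)}\lim_{R\to\infty}\int_0^R s^{-\alpha}\,y'(t-s)\dd s ,
\end{equation}
wherever the right-hand side exists. The limit is needed already for
$y(t)=\sin t$. We write
\[
\kappa(s)=\frac{\alpha}{\Gamma(1-\alpha)}\,s^{-1-\alpha}
\qquad\text{and note that}\qquad
\int_0^\infty\kappa(s)\min(s,1)\dd s<\infty .
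\]
The following well-known integral takes the place of the formula for the
derivative of an exponential, which \cite{Haacker} quotes from the literature.

\begin{lemma}\label{lem}
If $\re z\ge0$, then $\displaystyle\int_0^\infty\kappa(s)\,(1-e^{-zs})\dd s=z^\alpha$.
\end{lemma}

\begin{proof}
For real $z>0$, integration by parts turns the integral into
$\frac{z}{\Gamma(1-\alpha)}\int_0^\infty s^{-\alpha}e^{-zs}\dd s=z^\alpha$.
Since $|1-e^{-zs}|\le\min(|z|s,2)$ for $\re z\ge0$, the integral is holomorphic
for $\re z>0$ and continuous for $\re z\ge0$. So is $z^\alpha$, and the claim
follows from the identity theorem.
\end{proof}

\subsection{Fourier Series}

We recall two textbook facts \cite{Zygmund}.
\begin{itemize}[itemsep=0pt,leftmargin=3.5em]
\item[(F1)] If $p$ is periodic and Lipschitz, then $\sum_k\|p_k\|<\infty$, and
$p$ is the uniform sum of its Fourier series.
\item[(F2)] An integrable periodic function whose Fourier coefficients are all
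zero vanishes almost everywhere.
\end{itemize}
The summability in (F1) follows from Bessel's inequality for $p'$ and the
Cauchy--Schwarz inequality. Under (A2), it is part of the hypothesis. Fact (F2)
serves to prove the converse direction of the theorem.

\section{The Hill Problem of Fractional-Order Time-Periodic Systems}\label{sec:hill}

Let $J:\R\to\C^{n\times n}$ be $T$-periodic and integrable over a period, so that
its Fourier coefficients are defined. Fix $t_0\in\R$ and consider the LTP-FODE
\begin{equation}\label{eq:ltp}
\LW y(t)=J(t)y(t),\qquad t\ge t_0 ,
\end{equation}
together with functions of Floquet form
\begin{equation}\label{eq:floquet}
y(t)=e^{\lambda t}p(t),\qquad p(t+T)=p(t),\qquad t\in\R .
\end{equation}
The fractional Hill matrix $\Hill$ of \cite{Haacker} has the blocks
$J_{k-j}-\delta_{kj}(\lambda+ik\omega)^\alpha I$, where $k,j\in\Z$. It acts on
the column $\pVec=(p_j)_{j\in\Z}$ by
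\begin{equation}\label{eq:row}
\bigl(\Hill\pVec\bigr)_k=\sum_{j\in\Z}J_{k-j}\,p_j-(\lambda+ik\omega)^\alpha p_k .
\end{equation}

\begin{theorem}\label{thm}
Let $J$ be $T$-periodic and integrable over a period, let $p:\R\to\C^n$ be
$T$-periodic and Lipschitz, and let $\re\lambda\ge0$. Then
$y(t)=e^{\lambda t}p(t)$ satisfies \eqref{eq:ltp} for almost every $t\ge t_0$ if
and only if
\begin{equation}\label{eq:hill}
\Hill\,\pVec=0 .
\end{equation}
The series in \eqref{eq:row} converge absolutely.
\end{theorem}

\begin{proof}
Let $P=[t_0,t_0+T]$. Since $\re\lambda\ge0$, the function $y$ is bounded and
Lipschitz on $(-\infty,t_0+T]$. Hence there is a constant $C$ with
\begin{equation}\label{eq:bound}
\|y(t)-y(t-s)\|\le C\min(s,1),\qquad t\in P,\ s>0 .
\end{equation}
Integrate \eqref{eq:def} by parts, with $y(t)-y(t-s)$ as the antiderivative of
$y'(t-s)$. By \eqref{eq:bound}, the boundary term $s^{-\alpha}(y(t)-y(t-s))$
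tends to zero as $s\to0$ and as $s\to\infty$. This leaves the Marchaud form
\begin{equation}\label{eq:marchaud}
\LW y(t)=\int_0^\infty\kappa(s)\bigl(y(t)-y(t-s)\bigr)\dd s .
\end{equation}

Fix $k\in\Z$, put $z=\lambda+ik\omega$, and define the average
$\langle f\rangle=\frac1T\int_Pe^{-zt}f(t)\dd t$. As
$e^{-zt}y(t)=e^{-ik\omega t}p(t)$ is $T$-periodic with mean $p_k$, we have
$\langle y(\cdot-s)\rangle=e^{-zs}p_k$ for every $s$. By \eqref{eq:bound},
Fubini's theorem allows us to average \eqref{eq:marchaud} under the integral
sign, and Lemma~\ref{lem} gives
\begin{equation}\label{eq:left}
\langle\LW y\rangle=\int_0^\infty\kappa(s)\,(1-e^{-zs})\,p_k\dd s=z^\alpha p_k .
\end{equation}
Integrating the uniformly convergent series (F1) against the integrable function
$e^{-ik\omega t}J(t)$ gives
\begin{equation}\label{eq:right}
\langle Jy\rangle=\frac1T\int_Pe^{-ik\omega t}J(t)p(t)\dd t=\sum_{j\in\Z}J_{k-j}\,p_j ,
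\end{equation}
where the sum converges absolutely because the $J_m$ are bounded. Thus row $k$ of
$\Hill\pVec$ equals $\langle Jy-\LW y\rangle$, which is zero if $y$ satisfies
\eqref{eq:ltp}.

Conversely, $\langle Jy-\LW y\rangle$ is the $k$-th Fourier coefficient of the
$T$-periodic integrable function $r(t)=e^{-\lambda t}\bigl(J(t)y(t)-\LW y(t)\bigr)$.
So \eqref{eq:hill} and (F2) imply $r=0$ almost everywhere.
\end{proof}

A periodic function in $C^1[0,T]$ is Lipschitz on $\R$, even if its one-sided
derivatives at $0$ and $T$ differ. The ``only if'' part of Theorem~\ref{thm}
therefore contains \cite[Theorem~4]{Haacker} in full, including the cases
$\re\lambda=0$ and $\lambda+ik\omega=0$.

\begin{remark}[Continuous system matrices]
Formula \eqref{eq:marchaud} holds for every $t\in\R$, since $t_0$ is arbitrary.
By \eqref{eq:bound} and dominated convergence, $\LW y$ is continuous. If $J$ is
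continuous as well, then \eqref{eq:hill} yields the differential equation at
every $t\in\R$.
\end{remark}

The rest of this section discusses the assumptions. In \cite{Haacker}, it is
pointed out that (A2) is a condition on a function that is not known in advance.
However, the initial functions admitted there are locally absolutely continuous
on $(-\infty,t_0]$. For a solution of the form \eqref{eq:floquet}, the factor
$p$ is therefore always locally absolutely continuous, and this is enough.

\begin{proposition}\label{prop:ac}
The equivalence in Theorem~\ref{thm} remains true if $p$ is only locally
absolutely continuous instead of Lipschitz, provided that the series in
\eqref{eq:row} is read as $\lim_{N\to\infty}\sum_{|j|\le N}J_{k-j}p_j$.
\end{proposition}

The proof is given in Appendix~\ref{app}. The restriction $\re\lambda\ge0$
excludes no nonzero Floquet solution. This is the observation of \cite{Haacker}
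that exponentially decaying Floquet solutions do not exist, and we include a
direct verification.

\begin{proposition}\label{prop:decay}
Let $y$ be of the form \eqref{eq:floquet} with $\re\lambda<0$ and with
$p\not\equiv0$ locally absolutely continuous. Then $\LW y(t)$ exists for no
$t\in\R$.
\end{proposition}

\begin{proof}
Fix $t$. As $y$ is unbounded on $(-\infty,t]$, there is $b>0$ with
$y(t-b)\ne y(t)$. For integers $m\ge1$, the relation
$y'(\tau-mT)=e^{-\lambda mT}y'(\tau)$, valid almost everywhere, gives
\[
\int_{mT}^{mT+b}s^{-\alpha}y'(t-s)\dd s
=\frac{e^{-\lambda mT}}{(mT)^\alpha}\int_0^b\Bigl(1+\frac s{mT}\Bigr)^{-\alpha}y'(t-s)\dd s .
\]
As $m\to\infty$, the integral on the right tends to $y(t)-y(t-b)\neq0$, while
the modulus of the factor in front of it tends to infinity. Hence
\eqref{eq:def} violates the Cauchy criterion.
\end{proof}

Finally, we show that the series avoided in the proof of Theorem~\ref{thm} need
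not converge absolutely under (A1) and (A2).

\begin{example}[A scalar system]\label{ex}
Let $\frac12<\alpha<1$, $n=1$, $T=2\pi$ and $\lambda=0$. The Hardy--Littlewood
series
\[
g(t)=\sum_{k\ge1}k^{-\alpha}\cos(kt+k\log k)
\]
converges uniformly \cite[Ch.~V, \S4]{Zygmund}. Let $p$ be a positive
antiderivative of $g$. Then $p$ is periodic and $C^1$, and
$|p_k|=\frac12|k|^{-1-\alpha}$ for $k\ne0$, so (A2) holds. Put $J=(\LW p)/p$,
so that $y=p$ solves \eqref{eq:ltp}. By \eqref{eq:marchaud},
\[
|\LW p(t+h)-\LW p(t)|\le2\max|g|\int_0^\infty\kappa(s)\min(s,|h|)\dd s=O(|h|^{1-\alpha}).
\]
Hence $J$ is H\"older continuous, and (A1) holds by Dini's test. Nevertheless,
the coefficients $(ik)^\alpha p_k$ of the differentiated series have modulus
$1/(2|k|)$ for $k\neq0$ and are not absolutely summable. Since
$(ik)^\alpha p_k=\sum_jJ_{k-j}p_j$ by Theorem~\ref{thm}, we also have
$\sum_{m,j}|J_mp_j|=\infty$. The example does not contradict the identities in
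\cite{Haacker}. It shows that absolute convergence of these series is not
available to justify them.
\end{example}

\section{Conclusion and Open Questions}\label{sec:concl}

For integrable $J$, Lipschitz $p$ and $\re\lambda\ge0$, each row of the
fractional Hill problem is the differential equation averaged over one period
with the weight $e^{-(\lambda+ik\omega)t}$. Table~\ref{tab} compares the
resulting proof with the original one.

\begin{table}[ht]
\centering
\caption{Ingredients of the two derivations of \eqref{eq:hill}.}\label{tab}
\medskip
\begin{tabular}{l|l|l}\hline
 & Proof in \cite{Haacker} & Present proof\\\hline
Assumptions & (A1), (A2) & $J$ integrable, $p$ Lipschitz\\
Derivative term & termwise fractional derivative & integration by parts, Fubini\\
Product term & reordered double series & one uniformly convergent series\\
Isolating row $k$ & comparison of coefficients & given by the average itself\\\hline
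\end{tabular}
\end{table}

Our results concern Floquet solutions and the infinite matrix only. In
particular, they do not address the following questions.
\begin{enumerate}
\item Is the system stable whenever \eqref{eq:hill} has no nontrivial solution
with $\re\lambda\ge0$? This was asked in \cite{Haacker}.
\item How accurately do finite sections of $\Hill$ approximate the Floquet
exponents, in particular near the branch points $\lambda\in i\omega\Z$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Haacker}
P.-E. Haacker, R.~I. Leine, R.~Chaudhary, K.~Diethelm, A.~Schmidt, and
S.~Hashemishahraki. Hill-type stability analysis of periodic solutions of
fractional-order differential equations. arXiv:2509.24639, 2025.

\bibitem{Tavazoei}
M.~S. Tavazoei and M.~Haeri. A proof for non existence of periodic solutions in
time invariant fractional order systems. \emph{Automatica}, 45:1886--1890, 2009.

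\bibitem{Belbas}
S.~A. Belbas. Floquet theory for integral and integro-differential equations.
arXiv:1205.5302, 2012.

\bibitem{Traversa}
F.~L. Traversa, M.~Di~Ventra, F.~Cappelluti, and F.~Bonani. Application of
Floquet theory to dynamical systems with memory. arXiv:1308.3796, 2013.

\bibitem{Yu}
S.~Yu. Local and global equivariant bifurcation for periodic Weyl and Riesz
fractional equations. arXiv:2608.11101, 2026.

\bibitem{Weyl}
H.~Weyl. Bemerkungen zum Begriff des Differentialquotienten gebrochener Ordnung.
\emph{Vierteljschr. Naturforsch. Ges. Z\"urich}, 62:296--302, 1917.

\bibitem{Marchaud}
A.~Marchaud. Sur les d\'eriv\'ees et sur les diff\'erences des fonctions de
variables r\'eelles. \emph{J. Math. Pures Appl. (9)}, 6:337--425, 1927.

\bibitem{Samko}
S.~G. Samko, A.~A. Kilbas, and O.~I. Marichev. \emph{Fractional Integrals and
Derivatives: Theory and Applications}. Gordon and Breach, Yverdon, 1993.

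\bibitem{Ferrari}
F.~Ferrari. Weyl and Marchaud derivatives: a forgotten history.
arXiv:1711.08070, 2017.

\bibitem{Sabzikar}
F.~Sabzikar, M.~M. Meerschaert, and J.~Chen. Tempered fractional calculus.
\emph{J. Comput. Phys.}, 293:14--28, 2015.

\bibitem{Zygmund}
A.~Zygmund. \emph{Trigonometric Series}, Vol.~I. Cambridge University Press,
second edition, 1959.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:ac}}\label{app}

The proof of Theorem~\ref{thm} uses the Lipschitz property in three places, and
we check each of them. The function $y$ is now locally absolutely continuous,
and it is still bounded on $(-\infty,t_0+T]$, say by $M$.

First, for almost every $t\in P$, the function $y$ is differentiable at $t$, and
$\int_0^1s^{-\alpha}\|y'(t-s)\|\dd s<\infty$ by Tonelli's theorem. At such a
point, \eqref{eq:bound} holds with a constant depending on $t$. The integration
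by parts therefore gives \eqref{eq:marchaud} for almost every $t\in P$.

Second, we have
\[
\int_P\|y(t)-y(t-s)\|\dd t\le
\begin{cases}
\displaystyle s\int_{t_0-1}^{t_0+T}\|y'(\tau)\|\dd\tau, & 0<s\le1,\\[2ex]
2MT, & s>1 .
\end{cases}
\]
Hence $\kappa(s)(y(t)-y(t-s))$ is integrable on $P\times(0,\infty)$. It follows
that $\LW y$ is integrable on $P$ and that Fubini's theorem gives
\eqref{eq:left}.

Third, by the Dirichlet--Jordan theorem \cite[Ch.~II, \S8]{Zygmund}, the
symmetric Fourier partial sums of a continuous periodic function of bounded
variation on a period converge to it uniformly. This applies to $p$ and yields
\eqref{eq:right} with symmetric summation.

The remainder of the proof of the equivalence is unchanged. \qed

\end{document}
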